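# Regression Adjustment in Misspecified ABC: Random Limits, Divergence and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-sample behaviour of regression-adjusted approximate Bayesian computation (ABC) when the simulator cannot reproduce the observed summaries. Existing theory assumes that the fitted regression converges and deduces a pseudo-true value. We show that this assumption generically fails at the critical tolerance. Linear and quadratic adjustments then concentrate on a point that remains random as the sample size $n$ grows. An adjustment of degree $p\ge3$ diverges at the exact rate $n^{\lfloor (p-1)/2\rfloor/2}$. No smaller tolerance reachable with polynomially many simulations changes this exponent. The heteroskedasticity correction can inflate the posterior spread by a factor $e^{C\sqrt n}$. The cause is the shape of the cloud of accepted summaries. We give a regression basis adapted to this shape. Its limit does not depend on the tolerance or the kernel, and is a Taylor approximation to the value selected by exact Bayesian inference.

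## 1 Introduction

ABC compares a summary $s=\eta(\mathbf y)\in\mathbb R^k$ of $n$ observations with summaries $\eta(\mathbf z)$ simulated from a model $\{P_\theta:\theta\in\Theta\subset\mathbb R^d\}$. Its output is usually post-processed by the regression adjustment of Beaumont et al. (2002). Let $g(\theta)$ be the scalar being adjusted, typically a coordinate of $\theta$ or its logarithm.

> **Algorithm 1 (adjustment of degree $p$).**
> 1. Simulate pairs $(\theta^i,\eta^i)$ from the prior and the model, and retain $K$ pairs with $\|\eta^i-s\|<\epsilon_n$.
> 2. Fit a polynomial $\hat f$ of total degree $p$ to the pairs $(\eta^i,g(\theta^i))$ by least squares, with weights $(1-\|\eta^i-s\|^2/\epsilon_n^2)^\kappa$.
> 3. Return the draws $\hat g_p+g(\theta^i)-\hat f(\eta^i)$, where $\hat g_p=\hat f(s)$.

Here $\kappa\ge0$, with $\kappa=0$ for the uniform kernel and $\kappa=1$ for the Epanechnikov kernel. The *quantile rule* retains the $K$ nearest of $N$ simulations.

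Under correct specification the adjustment is well understood. Blum (2010) studies its linear and quadratic versions, and Li and Fearnhead (2018) show that the linear version yields calibrated inference.

Frazier, Robert and Rousseau (2020), hereafter FRR, study the misspecified case. They prove that accept/reject ABC concentrates on a minimum distance value $\theta^*$. They also show that the linear adjustment concentrates on a shifted value, *provided that the fitted slope converges to a constant* $\beta_0$, and they make a similar assumption for nonlinear fits. The existence and value of these limits are left open. In closing, they observe that more elaborate versions of ABC seem to perform worse.

**Example 1.** Take the running example of FRR. The model is $\mathcal N(\theta,1)$, the data are $\mathcal N(1,3)$, and the summaries are the sample mean and variance. Use a smooth positive prior on $\theta>0$ and an acceptance rate proportional to $n^{-1/4}$. Both accept/reject ABC and the exact posterior concentrate on $1$. Now adjust $\log\theta$ linearly, with the Epanechnikov kernel. Our results give the following.

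- The adjusted posterior concentrates on $e^{-4/5}\approx0.45$.
- With the heteroskedasticity correction, its spread on the log scale grows like $e^{C\sqrt n}$.
- If the sample variance is replaced by the second sample moment, and the tolerance is a deterministic sequence at the critical scale, the adjusted posterior concentrates on a point whose limit law has no atoms. $\square$

Theorem 1 gives an expansion of $\hat g_p$ for every degree, dimension and kernel exponent. Theorem 2 proves that the leading term is generically non-degenerate. Together they give the following hierarchy at a deterministic critical tolerance, which makes the closing observation of FRR precise.

| Method | Centre of the posterior |
|---|---|
| Accept/reject (FRR) | converges to $g(\theta^*)$ |
| Degree 1 or 2 | converges in law to a non-degenerate random variable |
| Degree $p\ge3$ | diverges at rate $n^{\lfloor (p-1)/2\rfloor/2}$ |
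| Graded adjustment (Section 4) | converges to a Taylor approximation of the exact Bayesian value |

Work since FRR has mainly modified the model or the observed summary so as to remove the incompatibility (Frazier, Drovandi and Loaiza-Maya, 2020; Kelly et al., 2026; Khoo et al., 2026), or has studied synthetic likelihood (Frazier, Nott and Drovandi, 2021). Kelly et al. (2025) give a review. To our knowledge the limit of the adjustment itself has not been derived. Outside ABC, Bickel and Li (2007) study local polynomial regression evaluated *on* a manifold that carries the design. Liu, He and Tsai (2023) observe that curvature affects the normal coefficients of a linear regression, which is related to Proposition 1 below.

Section 2 describes the accepted draws, Section 3 contains the main results, and Section 4 gives the remedy. All proofs are in the appendix.

## 2 Accepted Draws under Misspecification

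### 2.1 Assumptions

We take $k>d$ and the Euclidean norm. The symbols $\tilde O$ and $\tilde O_P$ hide powers of $\log n$. The function $g$ is smooth near $\theta^*$, with $\nabla g(\theta^*)\ne0$.

**[A0]** $s-b_0=O_P(n^{-1/2})$ for some $b_0\in\mathbb R^k$.

**[A1]** For a map $b:\Theta\to\mathbb R^k$, the function $\|b(\theta)-b_0\|^2$ has a well-separated minimum $(\epsilon^*)^2>0$ at an interior point $\theta^*$, with positive-definite Hessian. The map $b$ is smooth near $\theta^*$ and $\nabla b(\theta^*)$ has rank $d$. We write $b^*=b(\theta^*)$.

**[A2]** For all $\delta,r>0$, $\int P_\theta(\|\eta-b(\theta)\|>\delta)\,d\Pi(\theta)=O(n^{-r})$, where $\Pi$ is the prior.

**[A3]** The simulated pair $(\theta,\eta)$ has a density, which near $(\theta^*,b^*)$ equals
$$n^{k/2}a_n(\theta,\eta)e^{-nI(\theta,\eta)}.$$
Here $I\ge0$ is smooth, $I(\theta,b(\theta))=0$, and $\nabla^2_\eta I(\theta^*,b^*)=V^{-1}$ is positive definite. Also $a_n=a+O(1/n)$ in every $C^r$ norm, for a smooth $a>0$.

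**Remark 1.** Assumption [A3] is the usual saddlepoint form (Daniels, 1954), and is preserved by smooth invertible transformations of the summaries. For a smooth positive prior it can be read off the explicit density for Gaussian summaries and in Example 1. The same holds for sample quantiles of a smooth model, such as the $g$-and-$k$ octiles in FRR with $n$ a multiple of 8.

For $\eta$ near $b^*$, let $\theta^\dagger(\eta)$ minimise $I(\cdot,\eta)$ near $\theta^*$, and put
$$m(\eta)=g(\theta^\dagger(\eta)).$$
The exact posterior given $\eta$, restricted to a neighbourhood of $\theta^*$, concentrates on $\theta^\dagger(\eta)$. Thus $m$ is the function that the regression tries to learn. With $e=(b_0-b^*)/\epsilon^*$, its Taylor approximations at $b_0$ are
$$T_p=\sum_{j=0}^p\frac{(\epsilon^*)^j}{j!}\,\partial_e^jm(b^*).$$

### 2.2 The limit law

Take orthonormal coordinates $(\xi,\upsilon)\in\mathbb R^d\times\mathbb R^{k-d}$ centred at $b^*$, with $\xi$ tangent to the image of $b$ and $\upsilon_1$ pointing along $e$. Locally the image of $b$ is a graph
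$$\upsilon=\chi(\xi)=B(\xi)+O(\|\xi\|^3),$$
where $B=(B_1,\dots,B_{k-d})$ is a vector of quadratic forms. Let $W$ be the $\upsilon$-block of $V$. We call $(\epsilon^*,B,W)$ the *geometry* of the problem. By [A1], the form
$$H(x)=\frac{\|x\|^2}{2\epsilon^*}-B_1(x)$$
is positive definite.

Let $\epsilon_n^*=\inf_\theta\|b(\theta)-s\|$, and measure the tolerance by
$$c_n=\sqrt n\,\frac{\epsilon_n^2-(\epsilon_n^*)^2}{2\epsilon_n^*}.$$

**[A4]** For some $A>0$, $n^{1/A}\le K\le n^A$ and $P(|c_n|\le A\sqrt{\log n})\to1$. Given $(s,\epsilon_n)$, the retained pairs are i.i.d. from the law of $(\theta,\eta)$ conditioned on acceptance.

This covers the *critical tolerances* $\epsilon_n=\epsilon^*+t/\sqrt n$ of Theorem 2(i) in FRR. It also covers the quantile rule whenever $N$ is polynomial in $n$ and $K/N=O(n^{-d/4})$, as shown in the proof of Theorem 2. In particular it covers the acceptance rates of order $n^{-d/2}$ suggested by the well-specified theory (Frazier et al., 2018).

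The accepted summaries fluctuate by $n^{-1/4}x$ in the tangent directions and by $n^{-1/2}y$ in the normal directions. The kernel-weighted law of $(x,y)$ is close to $\mu_{c_n}$, where
$$\mu_c(dx,dy)\propto\Big(c+y_1-\frac{\|x\|^2}{2\epsilon^*}\Big)_+^\kappa\exp\Big[-\tfrac12\{y-B(x)\}^\top W^{-1}\{y-B(x)\}\Big]dx\,dy, \tag{1}$$
with the convention $t_+^0=1_{t>0}$. The tangential scale, and the form of the $x$-marginal for $\kappa=0$, are due to FRR.

For a function $F$, let $L_c(F)$ be the coefficient of $y_1^p$ in the $L^2(\mu_c)$ projection of $F$ onto polynomials of degree at most $p$. Let $F_j$ be the term of degree $j$ in the Taylor series of $\xi\mapsto m(\xi,0)$.

## 3 Regression Adjustment under Misspecification

### 3.1 Random limits and divergence

Put
$$\gamma_p=\tfrac12\lfloor (p-1)/2\rfloor,\qquad q=\lfloor p/2\rfloor+1 .$$

**Theorem 1.** *Assume [A0]–[A4] and let $p\ge1$. All adjusted draws lie within $\tilde O_P(n^{-1/2})$ of $\hat g_p$, and*
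$$\hat g_p=n^{\gamma_p}\{\Gamma_p(c_n)+\tilde O_P(n^{-1/4})\}+\tau_nK^{-1/2}\mathcal N_n. \tag{2}$$
*The first term and $\tau_n$ depend only on $(s,\epsilon_n)$. Up to powers of $\log n$, $\tau_n$ is of exact order $n^{(p-1)/2}$. Conditionally on $(s,\epsilon_n)$, $\mathcal N_n$ is asymptotically standard normal. The function $\Gamma_p$ is real analytic in $c$, is linear in $g$, and equals*
$$\Gamma_p(c)=T_p\,1_{p\le2}+(\epsilon^*)^p\{L_c(F_{2q})+E_p(c)\}. \tag{3}$$
*Here $E_p=0$ for odd $p$. For even $p$, $E_p$ involves $g$ only through derivatives of order at most $p+1$.*

The expansion alone does not show that anything goes wrong, since the coefficient could vanish. The next theorem rules this out.

**Theorem 2.** *Fix $p\ge1$, $k>d\ge1$ and $\kappa\ge0$. For every geometry outside a closed Lebesgue-null set, and every $g$ whose Taylor polynomial of degree $2q$ at $\theta^*$ lies outside a proper linear subspace, $\Gamma_p$ is not constant.*

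*Suppose that $\Gamma_p$ is not constant, that [A0]–[A3] hold, and that $n^p\le K\le n^A$ for some $A$.*

**(i)** *Let $\epsilon_n=\epsilon^*+t/\sqrt n$, and let $\sqrt n\,e^\top(s-b_0)$ converge in law to a non-degenerate normal variable $\mathcal G$. Then*
$$n^{-\gamma_p}\hat g_p\Rightarrow\Gamma_p(t-\mathcal G),$$
*and the limit law has no atoms.*

**(ii)** *Under the quantile rule with $K/N\sim\alpha n^{-d/4}$, $n^{-\gamma_p}\hat g_p\to\Gamma_p(c(\alpha))$ in probability, where $c(\cdot)$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. The limit varies with $\alpha$ and vanishes only at isolated values.*

**(iii)** *Under the quantile rule with $K/N=o(n^{-d/4})$ and $N\le n^A$, we have $|\hat g_p|=n^{\gamma_p+o_P(1)}$.*

**Remark 2.** In case (i) with $p\le2$ there is no pseudo-true value. Two independent datasets from the same source give posteriors of width about $n^{-1/2}$ whose centres stay a distance of order one apart. For $p\ge3$ the posterior leaves every bounded set while its width still shrinks. Corollary 2 and Remark 8 of FRR are conditional on convergence of the fit, and that condition fails here.

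**Remark 3.** The divergence is not Monte Carlo error, which is negligible when $K\ge n^p$. Fewer draws do not help, because the last term of (2) is conditionally Gaussian in the limit and cannot cancel the first. In cases (i) and (iii), for every $K$ allowed by [A4],
$$|\hat g_p|=n^{o_P(1)}\max\{n^{\gamma_p},\,n^{(p-1)/2}K^{-1/2}\}.$$

**Remark 4.** The exponent has a simple origin. The first omitted term of $m$ that is even in $x$ has size $n^{-q/2}$. Least squares transfers part of it to the regressor $y_1^p$. The fit is then evaluated at $y_1\approx\epsilon^*\sqrt n$, which gives $n^{(p-q)/2}=n^{\gamma_p}$. The difficulty is to prove that the part transferred is not zero. Lemma 3 does this by solving one limiting projection problem exactly, for all $p$ at once.

### 3.2 The linear adjustment

**Corollary 1.** *For $p=1$, with moments taken under $\mu_c$,*
$$\Gamma_1(c)=T_1+\epsilon^*\big[\operatorname{Var}(y)^{-1}\operatorname{Cov}\{y,F_2(x)\}\big]_1 .$$
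*With $\Omega=(\mathrm{Id}-\epsilon^*\nabla^2B_1)^{-1}$,*
$$\lim_{c\to-\infty}\Gamma_1(c)=T_1+\frac{(\epsilon^*)^2\operatorname{tr}(\Omega^2\nabla^2F_2)}{2\kappa+2+\operatorname{tr}\Omega^2}. \tag{4}$$
*This is the limit in probability of $\hat g_1$ under [A0]–[A4] whenever $c_n\to-\infty$ in probability.*

**Remark 5.** The gradient of $m$ at $b^*$ is the generalised least squares slope
$$V^{-1}\nabla b\,(\nabla b^\top V^{-1}\nabla b)^{-1}\nabla g.$$
So $T_1$ is the formula of FRR with the slope of the well-specified theory, and the second term of (4) is an additional bias.

This bias can take any value, in every model satisfying our assumptions. Add $\lambda_j\|\theta-\theta^*\|^2$ to the $j$th coordinate of $\theta$, cut off smoothly outside a small ball. By (4), the limit moves by a non-zero multiple of $\lambda_j$. Hence a reparametrisation arbitrarily $C^1$-close to the identity makes the linear adjustment concentrate on any prescribed point other than $\theta^*$.

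**Example 1 (continued).** Here $m(\eta)=g(\eta_1)$, $B=0$ and $\epsilon^*=2$. Under (1) with $\kappa=1$, $E(x^2\mid y)=2\epsilon^*(y+c)/5$. Hence, for every $c$,
$$\Gamma_1(c)=g(1)+(\epsilon^*)^2g''(1)/5,$$
which is $-4/5$ for $g=\log$.

With the second sample moment as a summary, $B\ne0$ and $F_2$ is a non-zero multiple of $B$. In the notation of Lemma 1, with $X=1+B(U)>0$ and $\varrho=\operatorname{Var}(u)/Eu^2$,
$$L_c(B)=1-\frac{\varrho\,EX}{\operatorname{Var}X+\varrho\,(EX)^2}.$$
This is less than one and tends to one as $c\to\infty$. So $\Gamma_1$ is not constant and Theorem 2(i) applies.

Finally, take $g(\theta)=\theta$ and a Gaussian prior, as FRR do. Then $E(\theta\mid\eta)$ is exactly linear, so $\hat g_1$ is conditionally unbiased for the exact posterior mean. The drift in their Figure 1 is therefore extrapolated Monte Carlo error, rather than a second pseudo-true value. $\square$

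For larger tolerances the limit assumed by FRR can exist, but it depends on the rate at which $\epsilon_n\to\epsilon^*$. Let $G(\xi)=m(\xi,\chi(\xi))$. Write $G_j,\chi_j$ for the Taylor terms of degree $j$, and $G_{[j]},\chi_{[j]}$ for the sums of the terms of degrees $2,\dots,j$.

**Proposition 1.** *Assume [A0]–[A3] and $n^{1/A}\le K\le n^A$. Let $\epsilon_n=\epsilon^*+t_n^2$, with $t_n\to0$ and $\sqrt n\,t_n^2\to\infty$. Suppose that for some $j\ge1$:*

- *$\sqrt n\,t_n^j\to\infty$ and $\sqrt n\,t_n^{j+1}\to\ell\in[0,\infty]$;*
- *$\beta\mapsto\beta^\top\chi_{[j]}$ maps onto the span of the monomials of degrees $2,\dots,j$;*
- *if $\ell=\infty$, then $\beta\mapsto\beta^\top\chi_{[j+1]}$ is injective.*

*Then $\hat g_1\to g(\theta^*)+\epsilon^*\beta_{0,1}$ in probability, where $\beta_0$ minimises*
$$(\beta-\nabla_\upsilon m)^\top W(\beta-\nabla_\upsilon m)+\ell^2\min_{\deg P\le j}E\big[\{(G_{j+1}-\beta^\top\chi_{j+1}-P)(U)\}^2\big]$$
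*subject to $\beta^\top\chi_{[j]}=G_{[j]}$. Here $\nabla_\upsilon m$ is evaluated at $b^*$, and $U$ has density proportional to $\{1-H\}_+^\kappa$. If $\ell=\infty$, only the expectation is minimised.*

For generic $\chi$ all these linear maps have maximal rank. Every such sequence $t_n$ then has a subsequence covered by the proposition.

### 3.3 The heteroskedasticity correction

The correction of Blum and François (2010), in the linear form implemented by Csilléry et al. (2012), regresses the logarithms of the squared residuals on $\eta^i$. If $\hat\lambda$ is the weighted least squares slope, the $i$th residual is multiplied by $S_i=\exp\{\hat\lambda^\top(s-\eta^i)/2\}$.

**Proposition 2.** *Assume [A0]–[A4], with $p=1$ and $c_n\to c\in\mathbb R$ in probability. There is a constant $\Lambda(c)$, given in (11), such that*
$$\max_i|n^{-1/2}\log S_i-\Lambda(c)|\to0$$
*in probability. If $B=0$ and $F_2\ne0$, then $\Lambda(c)>0$.*

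## 4 A Graded Regression Adjustment

One normal coordinate has the same size as the square of a tangent coordinate. A regression basis should count degrees accordingly.

> **Algorithm 2 (graded adjustment of order $p$).** Let $\hat\xi$ be the $d$ leading principal components of the weighted, centred, accepted summaries, and let $\hat\upsilon$ be the remaining ones. Run Algorithm 1 with the regressors $\hat\xi^\alpha\hat\upsilon^\beta$, $|\alpha|+2|\beta|\le2p$. Denote the fitted value at $s$ by $\breve g_p$.

For $p=1$, this adds the squares and cross-products of the $d$ leading components to the usual linear regression.

**Theorem 3.** *Assume [A0]–[A4]. The adjusted draws lie within $\tilde O_P(n^{-1/2})$ of $\breve g_p$, and*
$$\breve g_p=T_p+\tilde O_P\big(n^{-1/4}+n^{(p-1)/2}K^{-1/2}\big).$$

**Remark 6.** No genericity is needed. If $K\ge n^{p-1+\delta}$ for some $\delta>0$, the limit is $T_p$, whatever the kernel, the prior and the tolerance in [A4]. Suppose also that $m$ is defined along the segment from $b^*$ to $b_0$ and is represented there by its Taylor series. Then $T_p\to g(\theta^\dagger(b_0))$ as $p\to\infty$. Thus the graded adjustments lead from the accept/reject value $T_0=g(\theta^*)$ to the exact Bayesian value. The recentred adjustment proposed by FRR has a different aim, namely to remain at $\theta^*$.

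## 5 Discussion

Under misspecification a regression adjustment is evaluated about $\sqrt n$ standard deviations away from its design. Terms that are negligible on the design then determine the answer. Through them the tolerance, the kernel, the parametrisation and the sampling noise in $s$ all enter at leading order. A higher polynomial degree amplifies these terms, whereas a graded basis removes their effect.

Our results concern fixed dimensions, polynomial budgets and polynomial regressors. We have not treated neural networks, or degrees $p\ge2$ at the larger tolerances of Proposition 1. Theorem 3 supplies a well-defined target, but makes no claim about frequentist coverage.

## Appendix: Proofs of Main Results

Put $h=n^{-1/4}$, $\sigma^2=W_{11}$, $\nu=\kappa+1+d/2$, and
$$\mathcal Z_\kappa(c)=\int_0^\infty u^{\kappa+d/2}e^{-(u-c)^2/2\sigma^2}du .$$
A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. Constants $C$ may change from line to line.

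### Two preliminary lemmas

**Lemma 1.**

*(a) Under $\mu_c$,*
$$x=\sqrt u\,U,\qquad y=B(x)+(u-c)W_{\cdot1}/\sigma^2+Z',$$
*where $u,U,Z'$ are independent. The density of $u$ is proportional to the integrand of $\mathcal Z_\kappa(c)$, and that of $U$ to $\{1-H\}_+^\kappa$. The vector $Z'$ is centred Gaussian with $Z'_1=0$, and its law does not depend on $c$.*

*(b) The Gram matrix under $\mu_c$ of any fixed finite set of monomials, and its inverse, are bounded by a power of $2+|c|$.*

*(c) A rational function of $c$ and finitely many moments of $\mu_c$ is either identically zero or equivalent to $C|c|^j$ as $c\to-\infty$, for some $C\ne0$ and $j\in\mathbb Z$.*

*Proof.* (a) Put $Z=y-B(x)$ and $u=c+Z_1$. The density becomes $\{u-H(x)\}_+^\kappa$ times the $\mathcal N(0,W)$ density of $Z$. Regress $Z$ on $Z_1$ and substitute $x=\sqrt u\,U$. This also shows that the normalising constant of (1) is proportional to $\mathcal Z_\kappa(c)$.

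Integration by parts gives
$$Eu^{j+2}=cEu^{j+1}+\sigma^2(\nu+j)Eu^j .$$
Hence $\bar u=Eu$ is $O(1+|c|)$, and all moments of $\mu_c$ are polynomials in $(c,\bar u)$.

(b) The upper bound follows. Up to powers of $2+|c|$, $\mathcal Z_\kappa(c)$ equals $e^{-c_-^2/2\sigma^2}$. Consider the point $x=0$, $Z'=0$, $u=c_++(2+|c|)^{-1}$, whose norm is $O(1+|c|)$. On a ball of radius $\{C(2+|c|)\}^{-1}$ around it, the density of $\mu_c$ is at least $(2+|c|)^{-C}$. Equivalence of norms on polynomials now bounds the inverse.

(c) We have $\bar u=\sigma^2\Phi'/\Phi$, where $\Phi(c)=\int_0^\infty u^{\nu-1}e^{(cu-u^2/2)/\sigma^2}du$. By Watson's lemma, as $c\to-\infty$, $\Phi$ has the termwise differentiable asymptotic expansion
$$C|c|^{-\nu}\sum_{j\ge0}\frac{\Gamma(\nu+2j)}{j!}\Big(-\frac{\sigma^2}{2c^2}\Big)^j .$$
This series has radius of convergence zero. So does the expansion of $\bar u$ in powers of $1/c$, since otherwise integration and exponentiation would make the former converge. An algebraic power series has positive radius of convergence. Thus a non-zero polynomial in $(c,\bar u)$ has a non-zero asymptotic expansion, which proves (c). $\square$

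By [A1] and the implicit function theorem, the point of $b(\Theta)$ nearest to $s$ is a smooth function of $s$ near $b_0$. From now on, centre the coordinates $(\xi,\upsilon)$ at this point, with $\xi$ tangent there and $s=(0,\epsilon_n^*e_1)$. The frame can be chosen smoothly, so all Taylor coefficients change by $O(\|s-b_0\|)$. Put $(\xi,\upsilon)=(hx,h^2y)$.

Under [A4] we condition on $(s,\epsilon_n)$ and write $c=c_n$. We may assume that $\|s-b_0\|\le h^2\log n$ and $|c|\le A\sqrt{\log n}$. The bounds below are uniform over such values.

**Lemma 2.** *The acceptance probability is $C_0h^d\mathcal Z_0(c)\{1+o(1)\}$ for a constant $C_0>0$. Up to negligible total variation distance, an accepted pair has a law with the following properties.*

*(a) $\|x\|+\|y\|\le C\log n$.*

*(b) $E\{g(\theta)\mid\eta\}=m_n(\eta)$, where $m_n=m+O(1/n)$ in every $C^r$ norm near $b^*$. Given $\eta$, the variable $\varepsilon=\sqrt n\{g(\theta)-m_n(\eta)\}$ has a uniformly bounded density and uniformly sub-Gaussian tails. It converges in law to $\mathcal N(0,\varsigma^2)$, with $\varsigma>0$, uniformly in $\eta$.*

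*(c) The kernel weight $w$, normalised to have mean one, is $\tilde O(1)$. There is a fixed polynomial $P_o$, odd in $x$, such that for each polynomial $f$,*
$$E\{wf(x,y)\}=\mu_c(f)+h\,\mu_c(fP_o)+\tilde O(h^2).$$

*Proof.* If a pair is accepted and $\|\eta-b(\theta)\|\le\delta$, then $\|b(\theta)-b_0\|\le\epsilon^*+\delta+o(1)$. By [A1] and [A2], accepted pairs outside any fixed neighbourhood of $(\theta^*,b^*)$ therefore have negligible mass. We restrict $\eta$ to a small neighbourhood and multiply the density by a smooth cutoff in $\theta$.

The matrix $\nabla_\theta^2I(\theta^*,b^*)=\nabla b^\top V^{-1}\nabla b$ is positive definite. The Morse lemma with parameters gives smooth coordinates $\vartheta$ in which
$$I=J(\eta)+\|\vartheta\|^2/2,\qquad J(\eta)=I(\theta^\dagger(\eta),\eta).$$
Integrals over $\theta$ become expectations over $\vartheta\sim\mathcal N(0,\mathrm{Id}/n)$ of functions bounded in every $C^r$ norm. Differentiating under the expectation shows that $m_n=m+O(1/n)$, and that $\eta$ has density
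$$n^{(k-d)/2}\{\bar a(\eta)+O(1/n)\}e^{-nJ(\eta)},\qquad \bar a>0. \tag{5}$$
Both errors hold in every $C^r$ norm. Since $\nabla g(\theta^*)\ne0$, $g$ can be used as one coordinate of $\theta$, and the remaining claims in (b) follow from the same representation.

The function $J\ge0$ vanishes on the graph of $\chi$, and its $\upsilon$-Hessian at $b^*$ is $W^{-1}$. Put $Z=\sqrt n\{\upsilon-\chi(\xi)\}$. In a small neighbourhood we have $nJ\ge\|Z\|^2/C$, and acceptance implies $H(x)/2\le c+Z_1$. Thus the accepted mass outside the box in (a) is negligible.

On the box, Taylor's theorem gives
$$nJ=\tfrac12\{y-B(x)\}^\top W^{-1}\{y-B(x)\}+hJ_1(x,y)+\tilde O(h^2).$$
The polynomial $J_1$ consists of monomials $x^\alpha y^\beta$ with $|\alpha|+2|\beta|=5$, so it is odd in $x$. The term of order $h$ in $\bar a$ is linear in $x$. Hence the density of $(x,y)$ equals $Ch^d$ times the Gaussian factor in (1) times $1+hP_o+\tilde O(h^2)$.

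Next,
$$\epsilon_n^2-\|\eta-s\|^2=2\epsilon_n^*h^2\Big\{c+y_1-\frac{\|x\|^2+h^2\|y\|^2}{2\epsilon_n^*}\Big\}.$$
On the box, the rescaled kernel therefore lies between the kernel factors of (1) at $c-\Delta$ and $c+\Delta$, where $\Delta=\tilde O(h^2)$. Since $(\log\mathcal Z_\kappa)'=(\bar u-c)/\sigma^2=\tilde O(1)$, replacing it by the factor at $c$ causes a relative $L^1$ error $\tilde O(h^2)$.

Taking $\kappa=0$ gives the acceptance probability. This is at least a negative power of $n$, so negligible masses stay negligible after conditioning. The expansion in (c) follows because $\mu_c(P_o)=0$. Finally, $w=\tilde O(1)$ because $\mathcal Z_0/\mathcal Z_\kappa=\tilde O(1)$. $\square$

Since $K\le n^A$, we may assume that the whole sample has the law described in Lemma 2. Lemmas 1 and 2 and Chebyshev's inequality then give the following fact.

**(G)** For monomials in $(x,y)$ of bounded degree, the weighted empirical and population Gram matrices differ by $\tilde O_P(K^{-1/2})$. Both matrices and their inverses are $\tilde O_P(1)$.

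### Proof of Theorem 1

Let $f_n$ be the weighted population regression of degree $p$. It is the projection of $m_n$. Let $P_n$ be the Taylor polynomial of $m_n$ of degree $p$ at the origin, so that $P_n(s)=T_p+\tilde O(h^2)$. On the box,
$$m_n-P_n=h^{p+1}F_{p+1}(x)+h^{p+2}\{F_{p+2}(x)+R(x,y)\}+\tilde O(h^{p+3}). \tag{6}$$
Here $R$ collects the Taylor terms of $m$ of degree $p$ in $x$ and degree one in $y$.

By (G), all coefficients of $f_n-P_n$ in the variables $(x,y)$ are $\tilde O(h^{p+1})$. The point $s$ has $x=0$ and $y=\epsilon_n^*h^{-2}e_1$. Therefore
$$f_n(s)=P_n(s)+(\epsilon_n^*)^ph^{-2p}L^{(n)}(m_n-P_n)+\tilde O(h^{3-p}), \tag{7}$$
where $L^{(n)}$ extracts the coefficient of $y_1^p$ from the population projection.

Insert Lemma 2(c) into the normal equations and expand the inverse Gram matrix. For each polynomial $F$ we obtain
$$L^{(n)}(F)=L_c(F)+hL_c^{o}(F)+\tilde O(h^2),$$
where $L^o_c(F)$ is linear in $F$ and rational in the moments of $\mu_c$. Since $\mu_c$ is invariant under $x\mapsto-x$, $L_c$ vanishes on functions that are odd in $x$.

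For odd $p$, the leading term of (7) is of order $h^{1-p}$ and has coefficient $(\epsilon^*)^pL_c(F_{p+1})$. For even $p$ that coefficient vanishes, and the next term is of order $h^{2-p}$. In both cases $f_n(s)$ equals the first term of (2), with (3) and
$$E_p(c)=L_c(R)+L^o_c(F_{p+1})\qquad\text{for even }p.$$
In particular, $\Gamma_p$ is analytic and is a rational function of the moments of $\mu_c$.

For the Monte Carlo term, let $\phi$ be the vector of monomials in $(x,y)$ of degree at most $p$. Let $\phi_s$ be its value at $s$, so that $\|\phi_s\|\asymp h^{-2p}$. Write $\mathsf G,\hat{\mathsf G}$ for the two Gram matrices and put $r=g(\theta)-f_n(\eta)$. Then $E(w\phi r)=0$ and
$$\hat g_p-f_n(s)=\phi_s^\top\hat{\mathsf G}^{-1}K^{-1}\sum_iw_i\phi_ir_i .$$
By Lemma 2(b) and (6), $r=h^2\varepsilon+\tilde O(h^2)$. So replacing $\hat{\mathsf G}$ by $\mathsf G$ costs $\tilde O_P(h^{2-2p}/K)$.

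The remaining summands $w\,\phi_s^\top\mathsf G^{-1}\phi\,r$ are centred and have $L^3$ norm $\tilde O(h^{2-2p})$. Their variance $\tau_n^2$ is at least $C^{-1}h^4E(w\phi_s^\top\mathsf G^{-1}\phi)^2$. Applying Cauchy–Schwarz to
$$\|\phi_s\|^2=E\{(w\phi_s^\top\mathsf G^{-1}\phi)(\phi^\top\phi_s)\}$$
shows that $\tau_n\ge h^{2-2p}/(\log n)^C$. Lyapunov's theorem applies because $K\ge n^{1/A}$.

Finally, $\max_i|r_i|=\tilde O_P(h^2)$, and $\hat f-f_n=\tilde O_P(h^2K^{-1/2})$ on the box. This bounds the spread of the adjusted draws. $\square$

### Proof of Theorem 2

Formula (1) makes sense for any real value of $1/\epsilon^*$, as long as $H$ is positive definite. We first treat one such geometry.

**Lemma 3.** *In (1), take $1/\epsilon^*=0$, $B_1(x)=-\|x\|^2$, $B_j=0$ for $j>1$, and $W=\mathrm{Id}$. Let $r=\lceil p/2\rceil$. There is a constant $C_p\ne0$ such that, as $c\to+\infty$,*
$$c^{p-q}L_c(\|x\|^{2q})=(-1)^p1_{p\le2}+C_pc^{-2r}\{1+o(1)\}.$$
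*In particular, $c\mapsto L_c(\|x\|^{2q})$ is not constant.*

*Proof.* **Step 1: reduction to two variables.** The coordinates $y_j$, $j>1$, are independent of $(x,y_1)$, and the law is invariant under orthogonal transformations of $x$. So the projection of $\|x\|^{2q}$ is a polynomial in $\|x\|^2$ and $y_1$.

Put $\delta=1/c$, $Z=u-c$ and $Y=1-\|U\|^2$. Then $Y\sim\mathrm{Beta}(\kappa+1,d/2)$ is independent of $Z$. The moments of $Z$ converge to standard normal moments as $\delta\to0$. Moreover,
$$\tilde y:=\frac{y_1+c}{c}=(1+\delta Z)Y,\qquad \frac{\|x\|^2}{c}=1+\delta Z-\tilde y .$$
The relevant regression space is therefore spanned by $Z^l\tilde y^j$ with $2l+j\le p$.

Let $\psi$ be $\tilde y^p$ minus its projection on the other monomials in this list. Those monomials span exactly the elements with no $y_1^p$ term. Hence
$$c^{p-q}L_c(\|x\|^{2q})=E\{\psi\,(1+\delta Z-\tilde y)^q\}/E\psi^2 .$$

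**Step 2: the limit $\delta\to0$.** Let $Q_l$ be the monic orthogonal polynomials of $Z$. Write
$$\psi=\sum_{l\le p/2}\delta^lQ_l(Z)f_l(\tilde y),$$
where $f_0$ is monic of degree $p$ and $\deg f_l\le p-2l$.

For $l'\le l$, the moment $E(Q_lQ_{l'}Z^i)$ vanishes if $i<l-l'$. If $i=l-l'$, it equals $EQ_l^2$, which tends to $l!$. Put $Y_z=(1+z)Y$ and $\Psi(z,y)=\sum_lz^lf_l(y)$. For fixed polynomials $f_l$ and $P$, expansion in $\delta Z$ gives
$$\delta^{-l}E\{\psi\,Q_l(Z)P(\tilde y)\}\to l!\,[z^l]\,E\{\Psi(z,Y_z)P(Y_z)\}, \tag{8}$$
where $[z^l]$ extracts a coefficient. The terms with $l'>l$ vanish in the limit.

Thus the rescaled normal equations for $(f_l)$ converge to a block-triangular linear system. Its diagonal blocks are Gram matrices of $Y$, so it is invertible. Consequently the $f_l$ converge, and $E\psi^2$ has a positive limit. From now on $\Psi$ is formed from the limits. It satisfies
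$$E\{\Psi(z,Y_z)Y^{p-j}\}=O(z^{\lfloor j/2\rfloor+1}),\qquad 1\le j\le p. \tag{9}$$

Expand $(1-\tilde y+\delta Z)^q$ in the products $Q_l(Z)\tilde y^j$. If $p\le2$, then $q=p$ and the term $(-\tilde y)^p$ contributes $(-1)^p$. Apart from this, every term is orthogonal to $\psi$ except

- $\delta^rQ_r$, for odd $p$;
- $-q\delta^rQ_r\tilde y+\delta^{r+1}Q_{r+1}$, for even $p$.

By (8), the term in $Q_{r+1}$ contributes $O(\delta^{2r+2})$. It therefore remains to prove that
$$[z^r]\,E\{\Psi(z,Y_z)Y_z^{\,q-r}\}\ne0. \tag{10}$$

**Step 3: a functional equation.** By Rodrigues' formula, the Jacobi polynomials $\pi_l$ of $Y$ can be normalised so that
$$E\{Y^i\pi_l(Y)\}=\frac{i!\,\Gamma(i+\kappa+1)}{(i-l)!\,\Gamma(i+l+\nu)}\qquad(i\ge l).$$
The expectation is zero for $i<l$.

Write $\Psi(z,y)=\sum_{i=0}^p\psi_i(z)y^{p-i}$, so that $\psi_0=1$ and $\deg\psi_i\le i/2$. Put $M=2p+\nu-1$ and
$$A_i(z)=\frac{(p-i)!\,\Gamma(p-i+\kappa+1)}{\Gamma(M+1-2i)}\,\psi_i(z),\qquad D_j(z)=(1+z)^{j-p}E\{\Psi(z,Y_z)\pi_{p-j}(Y)\}.$$
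Then $A_0$ is a positive constant, and
$$D_j(z)=\sum_{i\le j}\binom{M-2i}{j-i}(1+z)^{j-i}A_i(z).$$
By (9), $D_j=O(z^{\lfloor j/2\rfloor+1})$ for $1\le j\le p$. Hence the left side of (10) is a non-zero multiple of $[z^r]D_{2r-1}$.

Define
$$\mathcal A(t)=\sum_{i\le p}A_i(\zeta^2)(t/\zeta)^i,\qquad \mathcal D(t)=\sum_{j\le p}D_j(\zeta^2)(t/\zeta)^j,\qquad S=\zeta+\zeta^{-1}.$$
Then $\mathcal A$ contains no positive power of $\zeta$, while $\mathcal D=A_0+\zeta\mathcal D_1(t)+O(\zeta^2)$ contains no negative power. The formula for $D_j$ says that
$$\mathcal D(t)\equiv(1+St)^M\mathcal A\Big(\frac{t}{(1+St)^2}\Big)\pmod{t^{p+1}}.$$
The number we need is $[z^r]D_{2r-1}=[t^{2r-1}]\mathcal D_1$.

**Step 4: a Wiener–Hopf factorisation.** Let $\tau$ be a formal variable, and put
$$X=\tau^2,\qquad\omega=\frac{\tau(1-X)}{1+3X},\qquad\lambda=\frac{\tau(1+X)}{(1+3X)^2}.$$
Comparing coefficients of powers of $\zeta$ verifies that
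$$(\zeta+\omega)^2-4\lambda\zeta(1+\zeta^2)=(\zeta-\tau)^2(\omega^2/\tau^2-4\lambda\zeta).$$
Define
$$\mathcal R=\frac{\zeta+\omega+(\zeta-\tau)\sqrt{\omega^2/\tau^2-4\lambda\zeta}}{2\zeta},$$
where the square root is the power series in $\tau$ with constant term one. The numerator vanishes at $\zeta=0$. So $\mathcal R$ is a power series in $\tau$, with constant term one, whose coefficients are polynomials in $\zeta$. It solves
$$\zeta\mathcal R^2-(\zeta+\omega)\mathcal R+\lambda(1+\zeta^2)=0 .$$
Equivalently, $1+S\lambda/\mathcal R^2=(1+\omega/\zeta)/\mathcal R$.

Substituting $t=\lambda/\mathcal R^2$ into the functional equation gives
$$\mathcal R^M\,\mathcal D(\lambda/\mathcal R^2)\equiv(1+\omega/\zeta)^M\mathcal A\Big(\frac{\lambda}{(1+\omega/\zeta)^2}\Big)\pmod{\tau^{p+1}}.$$
The right side has no positive power of $\zeta$, so the coefficient of $\zeta$ on the left vanishes. Write $\mathcal R=R_0+R_1\zeta+\cdots$. The quadratic equation gives $R_0=\lambda/\omega$ and $R_1/R_0=(R_0-1)/\omega$. Therefore
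$$\mathcal D_1(v)\equiv MA_0\,\Xi\pmod{v^{p+1}},$$
where
$$v=\frac{\omega^2}{\lambda}=\frac{\tau(1-X)^2}{1+X},\qquad \Xi=\frac{1-R_0}{\omega}=\frac{\tau(1-3X)}{(1-X)^2}.$$

Differentiation gives
$$\frac{d\Xi}{d\tau}=\frac{1-6X-3X^2}{(1-X)^3},\qquad\frac{dv}{d\tau}=\frac{(1-X)(1-6X-3X^2)}{(1+X)^2}.$$
Thus
$$\frac{d\Xi}{dv}=\frac{(1+X)^2}{(1-X)^4}=\frac{X}{v^2}.$$
Lagrange inversion of $X=v^2(1+X)^2(1-X)^{-4}$ now yields
$$[v^{2r-1}]\,\Xi=\frac{1}{r(2r-1)}\,[X^{r-1}]\frac{(1+X)^{2r}}{(1-X)^{4r}}>0 .$$
The first values are $1,2,11,86$. Since $2r-1\le p$, this proves (10). $\square$

We now prove the theorem. The parameters $(1/\epsilon^*,B,W)$ with $H$ and $W$ positive definite form an open convex set. By Lemma 1(a), $L_c(\|x\|^{2q})$ is jointly analytic in $c$ and these parameters. By Lemma 3, its $c$-derivative at some $c_0$ is not identically zero as a function of the parameters. It therefore vanishes only on a closed null set.

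Fix a geometry outside this set. Since $\theta^\dagger(b(\theta))=\theta$, the matrix $D=\nabla_\xi\theta^\dagger(b^*)$ is invertible. Adding $\|D^{-1}(\theta-\theta^*)\|^{2q}$ to $g$ adds $\|x\|^{2q}$ to $F_{2q}$, and changes no derivative of $m$ of lower order. By (3), it adds a non-constant function to $\Gamma_p$. So the Taylor polynomials of $g$ for which $\Gamma_p$ is constant form a proper linear subspace.

(i) We have $\epsilon_n^*=\epsilon^*+e^\top(s-b_0)+O_P(1/n)$, so $c_n\Rightarrow t-\mathcal G$. Apply Theorem 1, whose Monte Carlo term is $\tilde O_P(n^{-1/2})$. The level sets of a non-constant analytic function are discrete, so the limit has no atoms.

(ii) Under the quantile rule, $\epsilon_n$ is the $(K+1)$th smallest distance. Given $\epsilon_n$, the $K$ retained pairs are i.i.d. accepted pairs (Biau et al., 2015). The acceptance probability at $\epsilon_n$ is a uniform order statistic, and so equals $(K/N)\{1+o_P(1)\}$. It is monotone in the tolerance. Lemma 2 then gives $c_n\to c(\alpha)=\mathcal Z_0^{-1}(\alpha/C_0)$ in probability. Apply Theorem 1.

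(iii) The same argument gives $c_n\to-\infty$ in probability, with $|c_n|\le C\sqrt{\log n}$ with probability tending to one. By Lemma 1(c), $|\Gamma_p(c_n)|$ then lies between two powers of $\log n$. Apply Theorem 1. $\square$

### Proof of Corollary 1

By symmetry $x$ and $y$ are uncorrelated under $\mu_c$, which gives the first formula.

As $c\to-\infty$, put $x'=x|c|^{1/2}/\sigma$ and $u'=u|c|/\sigma^2$. Their density is proportional to
$$\{u'-H(x')\}_+^\kappa\exp\{-u'-\sigma^2u'^2/(2c^2)\}.$$
Hence $(x',u'-H(x'))$ converges, with all moments, to a pair of independent $\mathcal N(0,\epsilon^*\Omega)$ and $\mathrm{Gamma}(\kappa+1)$ variables. The centred coordinates $y_j$, $j>1$, differ from $Z'_j$ by $o(1)$ in $L^2$, so they are asymptotically uncorrelated with everything else.

The coefficient of $y_1$ therefore converges to the limiting slope of $F_2(x')$ on $u'-H(x')+\|x'\|^2/(2\epsilon^*)$. The covariance of these two variables tends to $\frac12\epsilon^*\operatorname{tr}(\Omega^2\nabla^2F_2)$. The variance of the second tends to $\kappa+1+\frac12\operatorname{tr}\Omega^2$. This gives (4), and the last claim follows from Theorem 1. $\square$

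### Proof of Proposition 1

The localisation and Laplace approximations leading to (5) require only that $\epsilon_n\to\epsilon^*$. Put $x=\xi/t_n$ and $Z=\sqrt n\{\upsilon-\chi(\xi)\}$. Acceptance implies $\|x\|^2\le C(1+\|Z\|)$, and the rescaled density is at most $Ce^{-\|Z\|^2/C}$.

By dominated convergence, the acceptance probability is of order $t_n^d$. Also, under the weighted law, $(x,Z,\varepsilon)$ converges with all moments to independent variables with the laws of $U$, $\mathcal N(0,W)$ and $\mathcal N(0,\varsigma^2)$.

Compute $G$ and $\chi$ from $m_n$ in the frame attached to $s$. They converge in every $C^r$ norm. A linear fit with normal slope $\beta$ and tangential affine part $P_1(x)$ has residual
$$G(t_nx)-\beta^\top\chi(t_nx)-P_1(x)+n^{-1/2}\{(\nabla_\upsilon m-\beta)^\top Z+\varepsilon+o(1)\},$$
where the error vanishes in every $L^r$ norm.

Let $\rho_n=\max(t_n^{j+1},n^{-1/2})=o(t_n^j)$. By surjectivity, we can parametrise the fits affinely by a pair $(\beta',P)$. Here $\beta'$ satisfies the constraint, and $\rho_nP(x)$ is the part of degree at most $j$ of the first three terms above. Then
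$$\beta-\beta'=O(\rho_nt_n^{-j}\|P\|)=o(\|P\|).$$
Surjectivity also implies that the affine constraint sets converge.

The empirical least squares criterion, divided by $\rho_n^2$, is quadratic in $(\beta',P)$. Its coefficients converge in probability to those of
$$E\big[\{P+\ell_1(G_{j+1}-\beta'^\top\chi_{j+1})\}^2(U)\big]+\ell_2^2\{(\beta'-\nabla_\upsilon m)^\top W(\beta'-\nabla_\upsilon m)+\varsigma^2\},$$
where $\ell_1=\min(1,\ell)$ and $\ell_2=\min(1,1/\ell)$. This limit is strictly convex, by injectivity when $\ell=\infty$. So the minimisers converge. The fitted value at $s$ is $P_1(0)+\epsilon_n^*\beta_1$, and $P_1(0)=G(0)-\rho_nP(0)\to g(\theta^*)$. $\square$

### Proof of Proposition 2

Let $\rho(x,y)$ be $F_2(x)$ minus its affine projection in $L^2(\mu_c)$. With $\mathcal N$ standard normal, set
$$\Lambda(c)=\tfrac12\epsilon^*L_c(\Upsilon),\qquad\Upsilon(x,y)=E\log\{\rho(x,y)+\varsigma\mathcal N\}^2. \tag{11}$$

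By the proof of Theorem 1, the fitted residuals satisfy
$$\sqrt n\,\hat r_i=\rho(x_i,y_i)+\varepsilon_i+o_P(1)(1+\|x_i\|+\|y_i\|),$$
uniformly in $i$. Condition on all summaries and on the other responses. Then $\sqrt n\,\hat r_i$ is affine in $\varepsilon_i$, with slope one minus the leverage. By (G), the leverages are uniformly $\tilde O_P(1/K)$.

So, on an event depending only on the summaries and of probability tending to one, $\sqrt n\,\hat r_i$ has a bounded conditional density. Truncating $\log(n\hat r_i^2)$ from below at level $-T$ therefore changes the normal equations by an amount that vanishes as $T\to\infty$, uniformly in $n$. The truncated function is Lipschitz, so the law of large numbers applies. The regression coefficients in $(x,y)$ thus converge to those of the projection of $\Upsilon$. Since $s$ has $x=0$ and $y=\epsilon_n^*\sqrt n\,e_1$, the first claim follows.

If $B=0$, Lemma 1(a) gives $\rho=u\{F_2(U)-EF_2(U)\}$ and $L_c(\Upsilon)=\operatorname{Cov}(\Upsilon,u)/\operatorname{Var}u$. The function $t\mapsto E\log(t+\varsigma\mathcal N)^2$ is strictly increasing in $|t|$. If $F_2\ne0$, then $E(\Upsilon\mid u)$ is strictly increasing in $u$, and the covariance is positive. $\square$

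### Proof of Theorem 3

In the coordinates $(\xi,\upsilon)$, the weighted sample covariance matrix is
$$h^2\begin{pmatrix}S_{xx}&hS_{xy}\\hS_{yx}&h^2S_{yy}\end{pmatrix}.$$
By (G), the matrices $S_{xx},S_{xy},S_{yy}$ and $S_{xx}^{-1}$ are $\tilde O_P(1)$. The leading $d$-dimensional eigenspace is therefore the image of the tangent space under a rotation $\mathrm{Id}+\tilde O_P(h)$. The regression space does not depend on the bases chosen within the two eigenspaces, so we use this rotation.

Put $\hat x=\hat\xi/h$ and $\hat y=\hat\upsilon/h^2$. The map $(x,y)\mapsto(\hat x,\hat y)$ is affine, with coefficients $\tilde O_P(1)$. Up to $\tilde O_P(h)$, its linear part is block triangular with identity diagonal blocks, so its inverse is also $\tilde O_P(1)$. By (G), the coefficients in $(\hat x,\hat y)$ of any element of the regression space are at most $\tilde O_P(1)$ times its weighted empirical norm.

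At $s$ we have $\hat x=\tilde O_P(1)$ and $\hat y=O_P(h^{-2})$. The regressors have degree at most $p$ in $\hat y$. So evaluation at $s$ has norm $\tilde O_P(h^{-2p})$ on the regression space.

Expand $m_n$ about the weighted sample mean, and let $P$ consist of the Taylor terms with $|\alpha|+2|\beta|\le2p$. Then
$$g(\theta^i)=P(\eta^i)+\tilde O_P(h^{2p+1})+h^2\varepsilon_i,$$
uniformly in $i$. We treat the three terms in turn.

- The regression reproduces $P$. At $s$, the terms with $\alpha\ne0$ are $\tilde O_P(h)$, so $P(s)=T_p+\tilde O_P(h)$.
- The projection of the second term has empirical norm $\tilde O_P(h^{2p+1})$. It contributes $\tilde O_P(h)$ at $s$.
- Given the summaries, the regression space is fixed and of bounded dimension, and the $\varepsilon_i$ are independent and centred with bounded variances. The projection of the third term therefore has empirical norm $\tilde O_P(h^2K^{-1/2})$. It contributes $\tilde O_P(h^{2-2p}K^{-1/2})$ at $s$.

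Adding these contributions gives the expansion. The same bounds at the design points, together with $\max_i|\varepsilon_i|=\tilde O_P(1)$, show that all residuals are $\tilde O_P(h^2)$. $\square$
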